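# A short proof of the quantum speedup for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti, Childs, Li, and Wu showed that a quantum computer can minimize a convex function over an $n$-dimensional convex body with $\tilde O(n)$ membership and evaluation queries and $\tilde O(n^3)$ gates. Existing proofs construct a separation oracle and then invoke the cutting-plane theorem of Lee, Sidford, and Wong. We give a short, self-contained proof. Its quantum part rests on one telescoping sum. Its classical part is a four-line cutting-plane method, analyzed by expanding a square and comparing determinants. We also give a direct proof of the accompanying lower bound, without its logarithmic loss.

## 1 Introduction

A basic question in convex optimization is how efficiently one can minimize a function when the function and the feasible set are both black boxes. Classically, Lee, Sidford, and Vempala [3] solve this problem in dimension $n$ with $\tilde O(n^2)$ queries and $\tilde O(n^3)$ arithmetic operations. Vempala [5] recently showed that this query count is nearly optimal.

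Quantum computers need fewer queries. Chakrabarti, Childs, Li, and Wu [1], and independently van Apeldoorn, Gilyén, Gribling, and de Wolf [2], proved that $\tilde O(n)$ suffice. This bound is now also known to be nearly optimal [6, 7].

The two proofs follow the same plan. They show that a convex function is uniformly close to affine near a random point, and estimate its slope with an amplified version of Jordan's algorithm [8]. They then convert the slope of a height function into a separating hyperplane. Finally they quote the cutting-plane theorem of Lee, Sidford, and Wong [4], whose proof is much longer than the rest of the argument. Our aim is a proof that can be read in full, including this last step.

### 1.1 Convex optimization

Let $K\subseteq\mathbb R^n$ be convex, and let $f\colon K\to\mathbb R$ be a convex function that attains its minimum. Write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The algorithm knows numbers $r,R,m,M$ such that
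$$B(0,r)\subseteq K\subseteq B(0,R),\qquad f\ge m\ \text{ on }K,\qquad f\le M\ \text{ on }B(0,r).$$
It may test membership in $K$ and evaluate $f$ on $K$, both in superposition. Given $0<\epsilon\le M-m$ and $0<\rho\le 1/2$, it must output, with probability at least $1-\rho$, a point $\tilde x$ satisfying
$$\tilde x\in K,\qquad f(\tilde x)\le \min_K f+\epsilon. \tag{1.1}$$
We set $P=nR(M-m)/(r\epsilon\rho)$. The notation $\tilde O$ hides powers of $\log P$.

In [1] the bounds on the values are written as $m\le\min f\le M$. The reduction to a linear objective there needs a known ball inside the truncated epigraph, and our condition on $M$ makes this explicit. If no such $M$ is supplied, the $2n$ values $f(\pm re_i)$ provide one for the ball $B(0,r/\sqrt n)$.

### 1.2 Contributions

We give a new proof of the main theorem of [1], including its extension to inexact oracles.

**Theorem 1.1.** *A quantum algorithm achieves (1.1) with probability at least $1-\rho$ using $O(n\log^2P)$ membership queries, $O(n\log^2P)$ evaluation queries, and $\tilde O(n^3)$ gates. This remains true if the two oracles have errors $RP^{-c}$ and $(M-m)P^{-c}$, respectively, for a suitable absolute constant $c$.*

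For a known linear $f$, no evaluation queries are needed, and we obtain the reduction from optimization to membership of [1, 2]. The gate count includes all classical computation, carried out in finite precision.

We also reprove the lower bound of [1], where the bound on evaluation queries is $\Omega(\sqrt n/\log n)$.

**Theorem 1.2.** *There is a family of instances with $r=1$, $R=3\sqrt n$, and $\epsilon=1/3$ on which every quantum algorithm with success probability at least $0.8$ makes $\Omega(\sqrt n)$ membership queries and $\Omega(\sqrt n)$ evaluation queries in the worst case.*

Table 1 compares our proof of Theorem 1.1 with the original and with [2], the simplest earlier proof we know. Sections 2.2 and 2.3 replace what those papers prove, and Section 2.4 replaces the theorem they quote.

| Step | Ref. [1] | Ref. [2] | This paper |
|---|---|---|---|
| Near-linearity | Mollifiers and averaged second derivatives | Discrete Laplacian, then a uniform bound on a ball | One telescoping sum |
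| Gradient estimation | Repetition and medians | Repetition and medians | One run |
| Constraints | A height function for each query point | A height function for each query point | One fixed gauge |
| Optimization | Quoted from [3, 4] | Quoted from [3, 4] | Proved in Lemma 2.3 |

*Table 1: Ingredients of the three proofs.*

### 1.3 Overview of techniques

#### 1.3.1 Upper bound

The proof has three independent steps.

1. Jordan's algorithm only needs the phase to be nearly affine *on average* over the superposition. For a convex function, the deviation from a supporting plane in any direction is at most the second difference in that direction. Averaged over the base point, second differences telescope (Lemma 2.1).
2. The gauge of one convex set encodes both $K$ and $f$. It gives a Lipschitz convex function on all of $\mathbb R^n$ that can be evaluated by bisection (Lemma 2.2).
3. To minimize this function, we add a rank-one term to a matrix for each cut, and delete the term once the current point lies well inside that cut. A potential shows that at least half of the terms survive and that none is large. Each survivor multiplies the determinant by a constant, so there can be only $\tilde O(n)$ rounds (Lemma 2.3).

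#### 1.3.2 Lower bound

We use essentially the instances of [1]. Each oracle depends on a hidden string only through its $\ell_\infty$ distance from the query. At most one bit flip can decrease this distance, and the adversary method turns this observation into both lower bounds.

### 1.4 Open questions

- Can the gate count be reduced below $n^3$ while keeping $\tilde O(n)$ queries?
- One logarithm in our query bound comes from bisection. Can it be removed?

**Organization.** Section 2 proves Theorem 1.1 and Section 3 proves Theorem 1.2. Appendix A checks the rounding errors in the cutting-plane method.

**Related work.** Algorithm 1 is Jordan's algorithm [8] at a random base point, as in [1, 2]. The random base point comes from [3], and the cancellation we use appears, for coordinate directions, in [2, Lemma 11]. The function in Section 2.3 is the radial transformation of Renegar [9], in a form close to Grimmer's [10].

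Algorithm 2 also has several antecedents. Rank-one changes of metric go back to Shor [11], and the way we expand a squared distance is familiar from the online Newton step [12]. Atkinson and Vaidya [13] delete cuts and count the survivors with a determinant. Variable-metric methods have recently been applied to the regret version of the cutting-plane game [16, 17], and the idea of discarding old metric updates appears in [17].

The closest cutting-plane result we know is that of Obozov and Gasnikov [15], which builds on [4, 14]. Their method is deterministic, freezes the contribution of each deleted cut, and compares a potential with a regularized determinant. It has sharper logarithmic factors than ours. It uses logarithmic and volumetric barriers, leverage scores, recentering, and fast matrix multiplication, and is analyzed in exact arithmetic. Algorithm 2 needs none of these tools.

Section 3 applies Ambainis's adversary method [18]. Similar adversary arguments appear in [2, 19]. The much stronger lower bounds of [6, 7] use different techniques.

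## 2 Upper bound

In this section we prove Theorem 1.1. After fixing the model, we establish the three lemmas described above and then combine them.

### 2.1 Oracle definitions

By a change of units we assume $R=1$, $m=0$, and $M=1$, so that $r,\epsilon\le1$. We also round $r$ down to a power of two. Numbers are stored in binary fixed point. We count one- and two-qubit gates as well as classical Boolean gates.

**Definition 2.1 (Evaluation oracle).** An evaluation oracle with error $\delta$ computes a function $\tilde f$ such that $|\tilde f-f|\le\delta$ on $K$.

**Definition 2.2 (Membership oracle).** A membership oracle with error $\delta$ computes a Boolean function of $x$. The answer "yes" implies $x\in K+B(0,\delta)$, and the answer "no" implies $B(x,\delta)\not\subseteq K$.

A quantum query XORs the answer into an output register. Any deterministic computation with these oracles can therefore be run in superposition and then undone.

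A *subgradient* of a convex function $F\colon\mathbb R^n\to\mathbb R$ at $x$ is a vector $g$ such that $F(y)\ge F(x)+\langle g,y-x\rangle$ for all $y$. Subgradients exist at every point. If $F$ is $1$-Lipschitz, they have norm at most $1$.

### 2.2 Evaluation to subgradient

Given $0<\eta<1$, let $N$, $W$, and $1/h$ be, in turn, the smallest powers of two with
$$N\ge n^2/\eta^2,\qquad W\ge n^2N^2/\eta,\qquad 1/h\ge 2nW/\eta .$$
All three are polynomial in $n/\eta$.

> **Algorithm 1: Subgradient$(\tilde F,x,\eta)$**
>
> 1. Choose $z$ uniformly from $Z=\{0,\dots,W-1\}^n$.
> 2. Prepare $|\psi_z\rangle=N^{-n/2}\sum_{u\in\{0,\dots,N-1\}^n}e^{i\tilde F(x+h(z+u))/h}\,|u\rangle$.
> 3. Apply the inverse Fourier transform modulo $N$ to each coordinate, and measure $k\in\{-N/2,\dots,N/2-1\}^n$.
> 4. Output $\tilde g=2\pi k/N$.

Step 2 computes $\tilde F$ on a uniform superposition, applies a phase gate to each bit of the result, and uncomputes. The algorithm thus uses two evaluations of $\tilde F$, at points of $B(x,1)$, and $n\operatorname{polylog}(n/\eta)$ other gates.

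**Lemma 2.1.** *Let $F\colon\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and suppose $|\tilde F-F|\le\eta h$ on $B(x,1)$. With probability at least $1-132\eta$, the output of Algorithm 1 satisfies $\|\tilde g\|\le2$ and*
$$F(y)\ge F(x)+\langle\tilde g,y-x\rangle-\eta\,(2+\|y-x\|)\qquad\text{for all }y. \tag{2.1}$$

*Proof.* The function $H(w)=F(x+hw)/h$ is convex and $1$-Lipschitz. For each $z\in Z$, fix a subgradient $g_z$ of $H$ at $z$. It is also a subgradient of $F$ at $x+hz$. Since $\|hz\|\le\eta$,
$$F(y)\ge F(x+hz)+\langle g_z,y-x-hz\rangle\ge F(x)+\langle g_z,y-x\rangle-2\eta .$$
It therefore suffices to show that $\|\tilde g-g_z\|\le\eta$ with the stated probability.

Fix $u$ and put $D(z)=H(z+u)-H(z)$. The subgradient inequalities at the points $z+u$ and $z-u$ give
$$0\le H(z+u)-H(z)-\langle g_z,u\rangle\le D(z)-D(z-u). \tag{2.2}$$
Sum the right side over $z\in Z$. All terms cancel except those indexed by the symmetric difference of $Z$ and $Z-u$, which has at most $2nN|Z|/W$ points. Since $|D|\le\|u\|\le nN$, the average of the right side is at most $2n^2N^2/W\le2\eta$.

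Now compare $|\psi_z\rangle$ with the product state
$$|\phi_z\rangle=N^{-n/2}\sum_u e^{i(H(z)+\langle g_z,u\rangle)}|u\rangle .$$
Including the error in $\tilde F$, their phases differ in absolute value by at most $3\eta$ on average over $z$ and $u$. The inequality $|e^{i\alpha}-1|^2\le2|\alpha|$ then gives $\mathbb E_z\|\psi_z-\phi_z\|^2\le6\eta$.

On $|\phi_z\rangle$, Step 3 is ordinary phase estimation in each coordinate. Put $\Delta=(g_z)_j-2\pi k_j/N$, so that $|\Delta|\le\pi+1$. For $\Delta\ne0$, the outcome $k_j$ has probability
$$\Big|\frac1N\sum_{l=0}^{N-1}e^{il\Delta}\Big|^2\le\frac1{N^2\sin^2(\Delta/2)}\le\frac{25}{(N\Delta)^2}.$$
The possible values of $N\Delta$ are spaced $2\pi$ apart, and $|\Delta|>\eta/n$ implies $|N\Delta|>n/\eta$. Summing the tail gives $\Pr[|\Delta|>\eta/n]\le60\eta/n$.

Let $\Pi_z$ be the projector for the event $\|\tilde g-g_z\|>\eta$. A union bound over the coordinates gives $\|\Pi_z\phi_z\|^2\le60\eta$. The failure probability is therefore
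$$\mathbb E_z\|\Pi_z\psi_z\|^2\le2\,\mathbb E_z\|\Pi_z\phi_z\|^2+2\,\mathbb E_z\|\psi_z-\phi_z\|^2\le132\eta.\qquad\square$$

### 2.3 Membership to evaluation

Consider the convex set and the function
$$C=\{(x,s)\in K\times\mathbb R: f(x)+s\le2\},\qquad G(y)=\inf\{\lambda>0:(y,1)\in\lambda C\}.$$
The set $C$ contains the ball of radius $r$ about the origin of $\mathbb R^{n+1}$. Its gauge $w\mapsto\inf\{\lambda>0:w\in\lambda C\}$ is thus sublinear and at most $\|w\|/r$. Hence $G$ is convex and $(1/r)$-Lipschitz on $\mathbb R^n$.

Let $x^*$ minimize $f$, and put $s^*=2-f(x^*)\in[1,2]$ and $y^*=x^*/s^*$. Since $(x^*,s^*)\in C$, we have
$$\|y^*\|\le1,\qquad G(y^*)\le1/s^*. \tag{2.3}$$
The next lemma evaluates $G$ and produces a feasible point at the same time.

**Lemma 2.2.** *Let $L\ge1$ and $0<\delta\le1$. Put $\Gamma=(L+1)/r$, and let $\theta$ be the largest power of two with $\theta\le\delta/(4\Gamma^2)$. Suppose both oracles have error at most $r\theta$. For $\|y\|\le L$, a deterministic procedure with $O(\log(1/\theta))$ queries finds $s=s(y)\in(0,2]$ such that*
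$$(sy,s)\in C,\qquad G(y)\le 1/s\le G(y)+\delta .$$

*Proof.* Say that $(x,s)$ is *accepted* if the membership oracle answers "yes" at $(1+\theta)x$, and then $\tilde f(x)+s\le2-\theta$. Since $B(0,r\theta)\subseteq\theta K$, convexity gives two facts.

- *Every accepted point lies in $C$.* The answer "yes" implies $(1+\theta)x\in K+\theta K=(1+\theta)K$. So $x\in K$, and the second test gives $f(x)+s\le2$.
- *Every point of $(1-2\theta)C$ is accepted.* For such a point, $(1+\theta)x\in(1-\theta)K$, which forces the answer "yes". Also $f(x)+s\le2(1-2\theta)+2\theta f(0)\le2-2\theta$.

The point $(sy,s)$ is accepted for $s=0$. It is rejected for $s>2$, because $f\ge0$. Bisection on $[0,4]$ therefore finds an accepted $s$ such that $s+\theta$ is rejected. By the two facts,
$$sG(y)\le1,\qquad (s+\theta)G(y)\ge1-2\theta .$$
As $G(y)\le\Gamma$ and $\Gamma\ge2$, we get $0\le1-sG(y)\le2\theta\Gamma\le1/2$. Hence $1/s\le2\Gamma$ and $0\le1/s-G(y)\le4\theta\Gamma^2\le\delta$. $\square$

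### 2.4 Separation to optimization

The algorithm in this subsection is classical. It submits points $x_t$ and receives replies $a_t$. We show that the replies cannot keep separating the submitted points from a fixed target with margin $\gamma$.

Let $0<\gamma\le1/2$ and $T=\lceil c_0\,n\log(n/\gamma)\rceil\ge9$, where $c_0$ is a sufficiently large absolute constant. The algorithm maintains a set $S$ of indices of past rounds. We always write
$$A=I+\sum_{i\in S}v_iv_i^{\mathsf T}$$
for the matrix determined by the current $S$.

> **Algorithm 2: CuttingPlane$(\gamma)$**
>
> Start with $x_1=0$ and $S=\varnothing$. For $t=1,\dots,T$:
>
> 1. Submit $x_t$ and receive $a_t$. Stop if $a_t=0$.
> 2. Scale $a_t$ by a power of two to obtain $v_t$ with $\frac1{40}<v_t^{\mathsf T}A^{-1}v_t\le\frac1{10}$.
> 3. Insert $t$ into $S$, and then set $x_{t+1}=x_t+A^{-1}v_t$.
> 4. Delete from $S$ every $i$ with $\langle v_i,x_{t+1}-x_i\rangle>\frac23$. Stop if $\|v_t\|>2T/\gamma$.

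**Lemma 2.3.** *Whatever the replies, all submitted points satisfy $\|x_t\|\le T-1$, and for every $y\in B(0,1)$ there is a round $t$ with*
$$\langle a_t,y-x_t\rangle\le\gamma\|a_t\|. \tag{2.4}$$
*If the replies have integer entries of magnitude at most $N$, these guarantees can be achieved with $n^3\operatorname{polylog}(nN/\gamma)$ Boolean gates.*

*Proof.* In round $t$, let $A_t$ and $A_t^+$ be the matrices just before and just after the insertion, and let $d=x_{t+1}-x_t$. Then $A_t^+d=v_t$ and $d^{\mathsf T}A_t^+d\le v_t^{\mathsf T}A_t^{-1}v_t\le1/10$. To leave room for rounding, we use only the weaker facts
$$v_t^{\mathsf T}A_t^{-1}v_t\ge\tfrac1{50},\qquad d^{\mathsf T}A_t^+d+2T\,\|A_t^+d-v_t\|\le\tfrac19. \tag{2.5}$$
The second implies $\|d\|\le1/3$, and also $|\langle v_i,d\rangle|\le1/3$ for every $i$ in $S$ at the time of the move. In particular, $\|x_t\|\le T-1$ and $\|y-x_t\|\le T$.

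Suppose that (2.4) fails in every round, so that
$$\mu_t:=\langle v_t,y-x_t\rangle>\gamma\|v_t\|.$$
Let $x$ denote the current point. While $i\in S$, put $\sigma_i=\langle v_i,x-x_i\rangle$. When $i$ is deleted, freeze $\sigma_i$ at its current value. Before each move, $\sigma_i\le2/3$ for all $i\in S$, so $\sigma_i\le1$ at all times. Consider the potential
$$\Phi=\|y-x\|^2+\sum_i\big(\sigma_i^2+2\mu_i(1-\sigma_i)\big),$$
where the sum includes all indices inserted so far, whether deleted or not. Every term is nonnegative, and initially $\Phi\le1$.

*The potential grows slowly.* Inserting $t$ adds $2\mu_t$, since $\sigma_t=0$. For $i\in S$ we have $\langle v_i,y-x\rangle^2=\sigma_i^2-2\mu_i\sigma_i+\mu_i^2$. During the move, $\Phi$ therefore equals $(y-x)^{\mathsf T}A_t^+(y-x)$ plus a constant. By (2.5), the move changes it by
$$-2\langle A_t^+d,\,y-x_t\rangle+d^{\mathsf T}A_t^+d\le-2\mu_t+\tfrac19 .$$
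Deletions leave $\Phi$ unchanged. Hence, after round $t$,
$$\Phi\le1+t/9. \tag{2.6}$$

*No vector is long, and at least half survive.* After round $t$ we have $\sigma_t\le1/3$, so
$$\gamma\|v_t\|<\mu_t\le2\mu_t(1-\sigma_t)\le\Phi\le2T.$$
Thus neither stopping rule applies, and all $T$ rounds take place. Each deleted index contributes at least $4/9$ to $\Phi$. By (2.6), at most $(T+9)/4\le T/2$ indices are deleted.

*The determinant is too large.* Build the final matrix $A$ from $I$ by adding its terms in increasing order of index. Deleted indices never return, so the partial sum $E$ preceding the term $v_iv_i^{\mathsf T}$ satisfies $E\preceq A_i$. Adding that term multiplies the determinant by $1+v_i^{\mathsf T}E^{-1}v_i\ge51/50$. Therefore
$$(51/50)^{T/2}\le\det A\le\|A\|^n\le(1+4T^3/\gamma^2)^n .$$
This is false for large enough $c_0$, which proves (2.4).

Finally, each index is inserted once and deleted at most once. So $A^{-1}$ undergoes at most $2T$ rank-one updates, each costing $O(n^2)$ arithmetic operations. The remaining work is $O(nT)$ operations per round. Appendix A shows that numbers with $O(\log(nN/\gamma))$ bits suffice to maintain (2.5). $\square$

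### 2.5 Proof of Theorem 1.1

Set $\gamma=r\epsilon/16$, take $T$ as in Section 2.4, and let
$$\eta=\min\Big\{\frac{\gamma}{T+2},\ \frac{\rho}{132\,T}\Big\}.$$
The function $F=rG$ is convex and $1$-Lipschitz. Apply Lemma 2.2 with $L=T$ and $\delta=\eta h/2$. Rounding $r/s(y)$ gives a function $\tilde F$ with $|\tilde F-F|\le\eta h$ on $B(0,T)$.

Run Algorithm 2. In round $t$, call Subgradient$(\tilde F,x_t,\eta)$ and reply with the integer vector $a_t=-k$, which is a positive multiple of $-\tilde g$. At the end, choose the submitted point $y$ for which $s=s(y)$ is largest, and output $\tilde x=sy$.

With probability at least $1-\rho$, every call satisfies the conclusion of Lemma 2.1. Assume this happens. By Lemma 2.3 applied to $y^*$, some round has
$$\langle\tilde g,x_t-y^*\rangle\le\gamma\|\tilde g\|\le2\gamma.$$
For this round, (2.1) gives $F(x_t)\le F(y^*)+3\gamma$. By the choice of $y$, Lemma 2.2, and (2.3),
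$$\frac1s\le G(x_t)+\delta\le\frac1{s^*}+\frac{4\gamma}r=\frac1{s^*}+\frac\epsilon4 .$$
Since $s,s^*\le2$, this implies $s\ge s^*-\epsilon$. As $(\tilde x,s)\in C$, we conclude that $\tilde x\in K$ and
$$f(\tilde x)\le2-s\le f(x^*)+\epsilon .$$

All the parameters and their reciprocals are bounded by a fixed power of $P$. Hence all numbers have $O(\log P)$ bits, and the permitted oracle error $r\theta$ is at least $P^{-c}$ for an absolute constant $c$. The procedure of Lemma 2.2 is run or undone $O(T)=O(n\log P)$ times, each time with $O(\log P)$ queries and $\tilde O(n)$ gates. The rest of Algorithm 1 costs $\tilde O(n)$ gates per round, and Algorithm 2 costs $\tilde O(n^3)$ gates in total. $\square$

## 3 Lower bound

In this section we prove Theorem 1.2. One lemma covers both types of query, regardless of their precision.

### 3.1 Membership and evaluation queries

**Lemma 3.1.** *Suppose that each query $q$ specifies a point $x(q)\in\mathbb R^n$, and that its answer depends on a hidden string $c\in\{0,1\}^n$ only through $\|x(q)-c\|_\infty$. A quantum algorithm that identifies every $c$ with probability at least $0.8$ makes at least $\sqrt n/20$ queries.*

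*Proof.* Defer all measurements, and let $|\psi_c\rangle$ be the current state on input $c$. Let $J=\sum|\langle\psi_c|\psi_{c'}\rangle|$, summed over the $n2^{n-1}$ edges $\{c,c'\}$ of the hypercube. Initially each term is $1$. At the end, the two states can be distinguished with error at most $0.2$, so each term is at most $2\sqrt{0.2\cdot0.8}=0.8$. Thus $J$ falls by at least $n2^n/10$, and only queries change it.

Fix $q$. Draw an arrow $c\to c'$ along an edge whenever $\|x(q)-c\|_\infty>\|x(q)-c'\|_\infty$. Flipping bit $i$ can decrease the distance only if $i$ is the unique maximizer of $|x(q)_i-c_i|$. Hence each vertex has at most one outgoing arrow, and at most $n$ incoming arrows. The endpoints of an edge with no arrow give the same answer to $q$.

Let $\alpha_{c,q}$ be the norm of the component of $|\psi_c\rangle$ with query $q$. One query changes $J$ by at most
$$\sum_q\sum_{c\to c'}2\alpha_{c,q}\alpha_{c',q}\le\sum_q\sum_{c\to c'}\Big(\sqrt n\,\alpha_{c,q}^2+\frac{\alpha_{c',q}^2}{\sqrt n}\Big)\le2\sqrt n\sum_{c,q}\alpha_{c,q}^2=2\sqrt n\,2^n .$$
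The bound follows. $\square$

### 3.2 Proof of Theorem 1.2

We work in dimension $2n$. For odd dimensions, add an unused coordinate ranging over $[-2,2]$. For $s,c\in\{0,1\}^n$, let
$$K_s=\{x\in\mathbb R^n:\|x-s\|_\infty\le2\}\times[-2,2]^n,\qquad f_c(x,y)=\sum_{i=1}^nx_i+\|y-c\|_\infty .$$
The evaluation oracle uses this formula on all of $\mathbb R^{2n}$. We have $[-1,1]^{2n}\subseteq K_s\subseteq[-3,3]^{2n}$, which gives the stated radii.

On $K_s$, the excess of $f_c$ over its minimum is
$$\sum_{i=1}^n(x_i-s_i+2)+\|y-c\|_\infty,$$
a sum of nonnegative terms. Rounding a solution with $\epsilon=1/3$ therefore reveals both $s$ and $c$.

If $c$ is fixed, the evaluation oracle is a known unitary, and Lemma 3.1 applied to $s$ gives $\Omega(\sqrt n)$ membership queries. If $s$ is fixed, the membership oracle is a known unitary, and Lemma 3.1 applied to $c$ gives $\Omega(\sqrt n)$ evaluation queries. $\square$

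## References

[1] S. Chakrabarti, A. M. Childs, T. Li, and X. Wu, *Quantum algorithms and lower bounds for convex optimization*, Quantum 4, 221 (2020), arXiv:1809.01731.

[2] J. van Apeldoorn, A. Gilyén, S. Gribling, and R. de Wolf, *Convex optimization using quantum oracles*, Quantum 4, 220 (2020), arXiv:1809.00643.

[3] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, COLT 2018, arXiv:1706.07357.

[4] Y. T. Lee, A. Sidford, and S. C.-W. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, FOCS 2015, arXiv:1508.04874.

[5] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215 (2026).

[6] A. M. Childs, *Quantum lower bounds for convex optimization and real matrix-vector query problems*, arXiv:2609.05679 (2026).

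[7] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova, *Near-optimal quantum lower bounds for convex optimization via Fourier rank*, arXiv:2609.09035 (2026).

[8] S. P. Jordan, *Fast quantum algorithm for numerical gradient estimation*, Phys. Rev. Lett. 95, 050501 (2005).

[9] J. Renegar, *"Efficient" subgradient methods for general convex optimization*, SIAM J. Optim. 26 (2016), arXiv:1605.08712.

[10] B. Grimmer, *Radial subgradient method*, SIAM J. Optim. 28 (2018), arXiv:1703.09280.

[11] N. Z. Shor, *Utilization of the operation of space dilatation in the minimization of convex functions*, Cybernetics 6 (1970).

[12] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning 69 (2007).

[13] D. S. Atkinson and P. M. Vaidya, *A cutting plane algorithm for convex programming that uses analytic centers*, Math. Program. 69, 1–43 (1995).

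[14] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong, *An improved cutting plane method for convex optimization, convex-concave games and its applications*, STOC 2020, arXiv:2004.04250.

[15] M. Obozov and A. Gasnikov, *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288 (2026).

[16] Y. Cai et al., *Efficient online inverse optimization with $O(d)$ regret*, arXiv:2609.13440 (2026).

[17] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, *Optimal and efficient online inverse optimization*, arXiv:2610.08735 (2026).

[18] A. Ambainis, *Quantum lower bounds by quantum arguments*, J. Comput. Syst. Sci. 64 (2002).

[19] A. Ambainis and A. Montanaro, *Quantum algorithms for search with wildcards and combinatorial group testing*, Quantum Inf. Comput. 14 (2014).

## A Proof details for upper bound

We complete the proof of Lemma 2.3 by implementing Algorithm 2 in finite precision.

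In Steps 2 and 3, replace $A^{-1}$ by a stored symmetric matrix $V$, initially $I$. When $A$ changes by $\pm vv^{\mathsf T}$, replace $V$ by the Sherman–Morrison update
$$V'=(V^{-1}\pm vv^{\mathsf T})^{-1}=V\mp\frac{Vvv^{\mathsf T}V}{1\pm v^{\mathsf T}Vv},$$
with entries rounded to $b$ fractional bits. All other arithmetic is exact. Put
$$\Lambda=2(1+4T^3/\gamma^2),\qquad \xi=\frac1{400T},$$
and choose $b=O(\log(n/\gamma))$ such that $16T\Lambda^2n2^{-b}\le\xi$.

We show by induction that $\|V^{-1}-A\|\le\xi$ throughout. As long as this holds, Step 2 gives $\|v_t\|^2\le\|A_t\|/5$. All earlier vectors have norm at most $2T/\gamma$ by the stopping rule, so $\|A\|\le\Lambda$ both before and after the next update.

The exact update leaves $V^{-1}-A$ unchanged. Since $A\succeq I$, the matrix $V'$ exists and $\|V'^{-1}\|\le2\Lambda$. Rounding moves $V'$ by at most $n2^{-b}$ in norm, and hence moves its inverse by at most $8\Lambda^2n2^{-b}$. Over at most $2T$ updates, these errors sum to at most $\xi$, which completes the induction.

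It follows that $(1-\xi)A\preceq V^{-1}\preceq(1+\xi)A$ at all times. For the move $d=Vv_t$, we obtain
$$v_t^{\mathsf T}A_t^{-1}v_t\ge\frac{1-\xi}{40},\qquad d^{\mathsf T}A_t^+d\le\frac{1+\xi}{10(1-\xi)^2}\le0.101,$$
and
$$\|A_t^+d-v_t\|=\|(A_t^+-V^{-1})d\|\le\xi .$$
Since $0.101+2T\xi<1/9$, both inequalities in (2.5) hold.

Finally, $v_t=2^ja_t$ with $1/50\le\|v_t\|^2\le\Lambda$, so $|j|=O(\log(nN/\gamma))$. Each $x_t$ is a sum of at most $T$ products $Vv_i$. All stored numbers therefore have $O(\log(nN/\gamma))$ bits. The run consists of at most $2T$ insertions and deletions. Each of these, together with the accompanying steps and a scan of the stored cuts, takes $n^2\operatorname{polylog}(nN/\gamma)$ Boolean gates. This gives the gate count in Lemma 2.3. $\square$
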